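# Stochastic convex optimization under a Tsybakov condition in an unknown norm: a sharp threshold at the trace class

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramdas and Singh showed that the growth of a convex function around its minimizer determines how optimization error decays with the number of noisy gradients, and that the rate is that of one-dimensional active learning. Under Gaussian noise this rate hides a factor of the dimension $d$. We determine when that factor can be removed by a method that does not know the directions of fast and slow growth. Suppose the $\epsilon$-sublevel set lies in an ellipsoid with semi-axes $a=(a_1,\dots,a_d)$. If the ellipsoid is known, $\tilde O(\|a\|_2^2/\epsilon^2)$ queries suffice. We give a method that does not know it and uses $\tilde O(d^\eta\|a\|_1^2/\epsilon^2)$ queries, for any $\eta>0$ and with no smoothness assumption. The $\ell_1$ norm is the exact threshold: for $1<p\le2$, any guarantee in terms of $\|a\|_p^2/\epsilon^2$ must lose a factor $\tilde\Omega(d^{1-1/p})$. We also show that adapting to the norm in the Tsybakov condition has a polynomial price for every growth exponent $\kappa<2$, at arbitrarily high accuracy.

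## 1. Introduction and problem setup

In the first order oracle model (Nemirovski & Yudin, 1983), a method sees a convex function only through noisy subgradients at points of its choice. Throughout, $d\ge2$ and $f:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. It attains its minimum $f^*$ at a point $x^*$ with $\|x^*\|\le1$. Unmarked norms are Euclidean or operator norms, and $\|z\|_M^2=z^\top Mz$.

A query at $x\in\mathbb R^d$ returns
$$g(x)+\xi,\qquad g(x)\in\partial f(x),\quad \xi\sim\mathcal N(0,I_d),$$
with fresh noise each time. This is the oracle of Chatterjee et al. (2016), and the gradient part of the oracle in the lower bound of Ramdas & Singh (2013a). Function values are not observed.

For a class $\mathcal F$ and $0<\epsilon<1$, let $T^*_\epsilon(\mathcal F)$ be the least number of queries with which one method returns, for every $f\in\mathcal F$ and with probability at least $2/3$, a point of
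$$K_f(\epsilon)=\{x:f(x)\le f^*+\epsilon\}.$$

Ramdas & Singh (2013a) proved that growth of order $\|x-x^*\|^\kappa$ gives error $\Theta(T^{-\kappa/(2\kappa-2)})$, exactly as in one-dimensional active learning (Castro & Nowak, 2008). They argued that growth around the minimizer is all that matters. Their condition records only the slowest direction, however. If $K_f(\epsilon)$ has radius $r$, their method needs $\tilde O(dr^2/\epsilon^2)$ queries to our oracle, which is $d$ times the one-dimensional cost. Can fast growth in the other directions remove this factor, when nobody tells us which directions they are?

Let $\mathcal G_p(s,\epsilon)$ be the class of functions for which $K_f(\epsilon)$ lies in some ellipsoid whose semi-axes satisfy $\|a\|_p\le s$. A method that is given the shape of the ellipsoid needs $\tilde O(s^2/\epsilon^2)$ queries for every $p\le2$ (Section 2). Without that information the threshold moves from $2$ to exactly $1$.

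**Theorem 1.**

1. For every $\eta>0$, we have $T^*_\epsilon(\mathcal G_1(s,\epsilon))=\tilde O(d^\eta s^2/\epsilon^2)$.
2. For every $p\in(1,2]$, if $d$ is large enough and $C\epsilon d^{1/p}\log d\le s\le1$, then
$$T^*_\epsilon(\mathcal G_p(s,\epsilon))\ge\frac{c\,d^{1-1/p}}{\log^7d}\cdot\frac{s^2}{\epsilon^2}.$$

Here $c$ and $C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors whose powers may depend on $\eta$. The class is empty when $s<\epsilon d^{1/p}$, so part 2 covers almost the whole range of $s/\epsilon$.

For example, if $a_j\le r/j$, part 1 gives $\tilde O(d^\eta r^2/\epsilon^2)$. The best earlier bound we know for general convex functions is $\tilde O(dr^2/\epsilon^2)$, from Epoch-GD (Hazan & Kale, 2011) or from stochastic cutting planes (Marsden et al., 2025). Preconditioning by the observed gradient covariance (Duchi et al., 2011) does not improve that bound, because the covariance is dominated by isotropic noise.

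Adaptation to the exponent $\kappa$ was studied by Juditsky & Nesterov (2014) and Ramdas & Singh (2013b). Chatterjee et al. (2016) adapt to the local growth in one dimension and ask how the complexity scales with $d$. Adaptation to shape is known under more structure. For smooth strongly convex functions, averaging asymptotically attains the analogue of $\|a\|_2^2/\epsilon^2$ without knowing the Hessian (Polyak & Juditsky, 1992). Constrained and finite-sample versions are due to Duchi & Ruan (2021) and Jiang & Pananjady (2026). Yang & Yuan (2026) treat linear objectives on a known set. Part 2 shows that this kind of adaptivity fails for general convex functions.

### 1.1 Summary of contributions

- We give an algorithm that attains the one-dimensional rate, up to $\tilde O(d^\eta)$, when the axes of the sublevel set are summable. It needs only a bound on their sum.
- We prove that no $\ell_p$ norm with $p>1$ can replace that sum.
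- We show that the growth of a function does not alone determine its complexity. For every $\kappa<2$, knowing the norm in which it grows saves a factor $\tilde\Omega(d^{1-\kappa/2})$.
- To prove these lower bounds, we extend the Wishart argument of Braverman et al. (2020) from a few exact queries to arbitrarily many very noisy ones.

## 2. From the TNC to sublevel ellipsoids

The Tsybakov noise condition (TNC) of Ramdas & Singh (2013a) makes sense in any norm. For $\kappa\ge1$, let $\mathcal F^\kappa_p(s)$ consist of the functions satisfying
$$f(x)-f^*\ge\min\{1,\|\Sigma^{-1}(x-x^*)\|^\kappa\}\qquad\text{for all }x,$$
for some positive definite $\Sigma$ whose eigenvalues have $\ell_p$ norm at most $s$. The Euclidean condition is the case where $\Sigma$ is a multiple of $I$. By definition,
$$\mathcal F^\kappa_p(s)\subseteq\mathcal G_p(s\epsilon^{1/\kappa},\epsilon).\tag{1}$$

If $\Sigma$ is known, substitute $x=\Sigma z$. The stochastic gradient in $z$ has second moment at most $2\operatorname{tr}\Sigma^2$, so for $\kappa>1$ Epoch-GD has error $\tilde O((\operatorname{tr}\Sigma^2/T)^{\kappa/(2\kappa-2)})$. The same substitution gives the bound $\tilde O(\|a\|_2^2/\epsilon^2)$ for a known sublevel ellipsoid.

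If $\Sigma$ is unknown and $\operatorname{tr}\Sigma\le s$, then (1) and Theorem 1 give
$$f(\hat x_T)-f^*=\tilde O\Big((d^\eta s^2/T)^{\frac{\kappa}{2\kappa-2}}\Big),\qquad\|\Sigma^{-1}(\hat x_T-x^*)\|=\tilde O\Big((d^\eta s^2/T)^{\frac1{2\kappa-2}}\Big).$$

### 2.1 The case of one long axis

For $4d\epsilon\le s\le1$, consider
$$f_\pm(x)=\frac{4\epsilon}{s}\Big|x_1\mp\frac s2\Big|+\frac12\|(x_2,\dots,x_d)\|.$$
Both functions lie in $\mathcal G_1(s,\epsilon)$. Their sublevel sets are disjoint and their gradients differ by at most $8\epsilon/s$. The usual two-point argument therefore requires $\Omega(s^2/\epsilon^2)$ queries, so part 1 of Theorem 1 is optimal up to $\tilde O(d^\eta)$.

A randomly rotated copy of this example also explains the algorithm. After $s^2/\epsilon^2$ queries, the noise in the average gradient is $\sqrt d$ times longer than the signal. Almost all of it points in steep directions. If we move against the average, the gradients we meet cancel that part. Adding them with geometrically decreasing weights removes noise faster than it introduces more. Eventually either the average is small, which certifies near-optimality, or the iterate slides along a long axis, which we record.

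## 3. Lower bounds using a hidden kernel

**Theorem 2.** Let $1\le\kappa<p\le2$, and let $d$ be large enough in terms of $p/\kappa$. If $s\ge Cd^{1/p}$ and $C\epsilon d^{\kappa/p}\log d\le s\epsilon^{1/\kappa}\le1$, then
$$T^*_\epsilon(\mathcal F^\kappa_p(s))\ge\frac{c\,d^{1-\kappa/p}}{\log^7d}\,s^2\epsilon^{-\frac{2\kappa-2}{\kappa}}.$$

Part 2 of Theorem 1 follows from the case $\kappa=1$ and (1).

The proof hides a singular $n\times n$ matrix in a random subspace. We first show that a method explores only a small part of that subspace. We then show that the unexplored corner of the matrix could be singular or not, so the method cannot have found the kernel.

The corner argument is due to Braverman et al. (2020). Their queries are exact, so the corner remains exactly Gaussian. Here it does not, and we use integration by parts instead. Hiding a hard function behind a random subspace appears in Marsden et al. (2022). The change of measure in Lemma 1 is in the spirit of Simchowitz et al. (2018).

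Fix an integer $n$ with $\sqrt d\le n\le d/\log^2d$, and identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $U$ be a uniformly random $d\times2n$ matrix with orthonormal columns, and write $x_\perp=x-UU^\top x$. For $A\in\mathbb C^{n\times n}$ put
$$h(x)=\big(\|x_\perp\|^2+\|AU^\top x\|^2\big)^{1/2},$$
with $\nabla h=0$ where $h=0$. Transposes refer to the real representation. The numbers $\sigma_j(A)$ are the $n$ singular values over $\mathbb C$.

We use two laws for $A$, both independent of $U$.

- Under $\mathbb G$, the entries are independent complex Gaussians of variance $1/n$.
- Under $\mathbb G_0$, $A=Q\operatorname{diag}(0,\sigma_2,\dots,\sigma_n)Q'$. Here $Q,Q'$ are independent Haar unitaries, and the $\sigma_j$ are the singular values of an independent $(n+1)\times(n-1)$ matrix with such Gaussian entries.

**Proposition 3.** Let $A\sim\mathbb G_0$ and let $d$ be large. Suppose a method observes $\beta\nabla h(x_t)+\xi_t$ for $t\le T$, where $\beta^2T\le c\,dn/\log^5d$. Then with probability at least $0.9$, its output is not a nonzero $\hat x$ with $h(\hat x)\le\|\hat x\|/(20n)$.

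### 3.1 Proof of Proposition 3

We may fix the method's internal randomness. We first run it with $h$ replaced by
$$\tilde h(x)=\big(h(x)^2+d^{-40}\|x\|^2\big)^{1/2}.$$
Define
$$v_t=\frac{U^\top x_t}{(\|x_{t,\perp}\|^2+d^{-40}\|x_t\|^2)^{1/2}},\qquad P_t=\beta^2\sum_{i\le t}v_iv_i^\top,\qquad\lambda=\frac{c_1n}{\log^3d},$$
with $v_t=0$ if $x_t=0$. The small constant $c_1$ is fixed in Lemma 2, and the constant $c$ in the proposition is chosen afterwards. Note that $\|v_t\|\le d^{20}$ and $\|P_T\|\le d^{42}$. Also, $P_T$ is determined by $U$ and the observations.

**Lemma 1.** Fix $A$ with $\|A\|\le3$. With probability at least $0.99$, fewer than $n/100$ eigenvalues of $P_T$ exceed $\lambda$.

*Proof.* Put $W=A^\top A/18$, $L=300n\log d$, and
$$B_t=\sum_{i\ge0}W^i(\lambda I+P_t)W^i.$$
Then $B_t\succeq\lambda I+P_t+WP_tW$ and $B_t\succeq WB_tW$, while $B_0\preceq\frac43\lambda I$.

*One direction.* Fix a unit vector $y\in\mathbb R^{2n}$. Let $u=Uy$, and define $\tilde h'$ like $\tilde h$ but with $U'=U(I-yy^\top)$ in place of $U$. Write $\tilde h^2=x^\top Hx$, $\tilde h'^2=x^\top H'x$ and $z=U^\top x$. Direct calculation gives
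$$\|(H-H')x\|\le10|\langle y,z\rangle|+18|\langle y,Wz\rangle|,\qquad|\tilde h-\tilde h'|\le4|\langle y,z\rangle|.$$
Since $\nabla\tilde h=Hx/\tilde h$ and $\|\nabla\tilde h'\|\le4$, it follows that
$$V:=\beta^2\sum_{i<t}\|\nabla\tilde h(x_i)-\nabla\tilde h'(x_i)\|^2\le C\,y^\top B_{t-1}y.$$

The log likelihood ratio of the first $t-1$ observations under the two oracles is $X+V/2$, where $\mathbb Ee^{X-V/2}=1$ under the first oracle. It therefore exceeds $L+V$ with probability at most $e^{-L}$.

Under the second oracle, given $U'$, the vector $u$ is independent of $x_t$ and uniform on a sphere of dimension at least $d/2$. For $b\le1$, the event $\langle y,v_t\rangle^2\ge b$ forces $u$ to have squared cosine at least $b/2$ with the projection of $x_t$ onto $\operatorname{range}(U')^\perp$. This has probability at most $2e^{-db/8}$. Taking $b=C_2L/d$ with $C_2$ large and changing measure, we obtain
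$$\Pr\big(y^\top B_{t-1}y\le L,\ \langle y,v_t\rangle^2\ge C_2L/d\big)\le2e^{-L}.$$

*All directions.* Take a union bound over a $d^{-50}$-net of the sphere, of size at most $e^{L/2}$. Except with probability $2e^{-L/2}$, every unit $y$ with $y^\top B_{t-1}y\le L/2$ satisfies $|\langle y,v_t\rangle|\le C\sqrt{L/d}$.

Call time $t$ *early* if $B_{t-1}$ has a unit eigenvector $y_0$ with eigenvalue at most $L/18$. Let $t$ be early and let $y^\top B_{t-1}y\le\lambda$. Then $y+2y_0$ has length in $[1,3]$ and squared $B_{t-1}$-norm at most $L/2$. Applying the last bound to $y_0$ and to the normalized $y+2y_0$ gives $|\langle y,v_t\rangle|\le C\sqrt{L/d}$. Equivalently,
$$v_t^\top B_{t-1}^{-1}v_t\le CL/(\lambda d).\tag{2}$$

*The potential.* By concavity of $\log\det$,
$$\log\frac{\det B_t}{\det B_{t-1}}\le\beta^2\sum_{i\ge0}(W^iv_t)^\top B_{t-1}^{-1}(W^iv_t).$$
The relation $WBW\preceq B$ implies $WB^{-1}W\preceq B^{-1}$. Hence term $i$ is at most the left side of (2), and it is also at most $4^{-i}d^{40}$. The total increase of $\log\det B_t$ over early times therefore has expectation at most
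$$C\beta^2T\,\frac{L\log d}{\lambda d}\le\frac{Cc}{c_1}\,n.$$

The early times form an initial segment. If some time is not early, the increase is at least $2n\log(L/(24\lambda))\ge n$. If all times are early and $P_T$ has at least $n/100$ eigenvalues above $\lambda$, the increase is at least $\frac n{100}\log\frac74$. For small $c$, Markov's inequality finishes the proof. ∎

Let $\mathcal Y$ be the complex span of $U^\top\hat x$ and the eigenvectors of $P_T$ with eigenvalue above $\lambda$. Let $\Pi$ project onto $\mathcal Y^\perp$, so that $\Pi P_T\Pi\preceq\lambda I$. Define the event
$$E=\Big\{\dim_{\mathbb C}\mathcal Y\le\frac n{50},\ \text{ and }\ \|Ay\|\ge\frac{\|y\|}{10n}\text{ for all }y\in\mathcal Y\Big\}.$$

**Lemma 2.** If $A\sim\mathbb G_0$, then $\Pr(E)\ge0.94$.

*Proof.* First let $A\sim\mathbb G$. Then $\sigma_{\min}(A)\ge1/(10n)$ with probability $e^{-0.01}$ (see the Appendix), so Lemma 1 gives $\Pr(E)\ge0.97$.

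*The corner.* Fix $U$ and the observations, which fixes $\mathcal Y$. Let $\Pi'$ project onto $(A\mathcal Y)^\perp$. View $\Gamma=\Pi'A\Pi$ as a square matrix of size $n'=n-\dim_{\mathbb C}\mathcal Y$. Given $A|_{\mathcal Y}$ and $(I-\Pi')A$, the density of $\Gamma$ is proportional to $e^{-n\|\Gamma\|_F^2}$ times the likelihood. The event $E$ does not depend on $\Gamma$.

Since $A$ is block triangular, $\Gamma^{-1}$ is a block of $A^{-1}$. Writing $S_\theta(A)=\sum_j(\sigma_j^2+\theta^2)^{-1}$, we get
$$S_\theta(\Gamma)\le S_\theta(A),\qquad\sum_j\sigma_j(\Gamma)^{-1}\le\sum_j\sigma_j(A)^{-1}.$$

The likelihood is smooth and bounded in $A$, with derivatives of polynomial growth. We integrate by parts against the field $\Delta=\Gamma(\Gamma^*\Gamma+\theta^2I)^{-1}$. By Lemma 6(a),
$$\mathbb E\big[1_E\,\theta^2S_\theta(A)^2\big]\ge n\,\mathbb E[1_E\operatorname{tr}\Gamma^*\Delta]-\tfrac12\mathbb E|\partial_\Delta|,\tag{3}$$
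where $\partial_\Delta$ is the derivative of the log likelihood in the direction $\Delta=\Pi'\Delta\Pi$.

*The score.* Put $v'_t=U^\top x_t/\tilde h(x_t)$. This is $v_t$ times a number in $[0,1]$, and $\|Av_t'\|\le1$. Differentiating $\nabla\tilde h=Hx/\tilde h$ and using $\Pi'A=\Pi'A\Pi$ gives
$$\partial_\Delta=\beta\sum_t\Big(\langle A\Pi v'_t,\Delta U^\top\xi_t\rangle+\langle\zeta_t,\Delta\Pi v'_t\rangle\Big),$$
where $\zeta_t=AU^\top\xi_t-\langle\xi_t,\nabla\tilde h(x_t)\rangle Av'_t$. Let $Z_1=\beta\sum_t\zeta_tv_t'^\top$ and $Z_2=\beta\sum_tU^\top\xi_tv_t'^\top$. The real nuclear norm of $\Delta$ is at most $2\sum_j\sigma_j(A)^{-1}$, so
$$|\partial_\Delta|\le2\big(\|Z_1\Pi\|+\|A\|\|Z_2\Pi\|\big)\sum_j\sigma_j(A)^{-1}.$$

We use the self-normalized inequality of Abbasi-Yadkori et al. (2011, Theorem 1). For conditionally centered $1$-subgaussian scalars $\chi_t$, with probability at least $1-\alpha$,
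$$\Big\|\beta\sum_t\chi_tv_t\Big\|^2_{(\lambda I+P_T)^{-1}}\le\log\det(I+P_T/\lambda)+2\log(1/\alpha).$$
The determinant term is $O(n\log d)$. Condition on $U$ and $A$, and apply the inequality to $e^\top Z_1$ and $e^\top Z_2$ for $e$ in a $\frac12$-net of the sphere. Since $\|(\lambda I+P_T)^{1/2}\Pi\|^2\le2\lambda$, we obtain
$$\mathbb E\big[\|Z_1\Pi\|+\|A\|\|Z_2\Pi\|\ \big|\ U,A\big]\le C(1+\|A\|)\sqrt{\lambda n\log d}.$$
By Lemma 6(c), $\mathbb E|\partial_\Delta|\le C\sqrt{c_1}\,n^2$. We choose $c_1$ so that this is at most $0.02n^2$.

*The limit.* As $\theta\to0$, $\operatorname{tr}\Gamma^*\Delta$ increases to $n'$, which is at least $0.98n$ on $E$. The right side of (3) thus has lower limit at least $(0.98\cdot0.97-0.01)n^2\ge0.94n^2$.

The map $A\mapsto\Pr(E\mid A)$ is upper semicontinuous, because the likelihood is continuous in $A$ and $E$ is closed in $A$ for fixed data. Lemma 6(b) and the portmanteau theorem now give the claim. ∎

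It remains to return from $\tilde h$ to $h$. We may assume $\|A\|\le3$, which fails with probability $o(1)$. Call a query $x\ne0$ *deep* if $h(x)\le d^{-10}\|x\|$. The two gradients differ by at most $7$ at deep queries and by at most $4d^{-10}$ elsewhere.

Cut the transcript just before the answer to the first query at which $\beta^2$ times the number of deep queries reaches $10^{-6}$. By the chain rule and Pinsker's inequality, the cut transcripts under $h$ and $\tilde h$ are within $0.01$ in total variation. It suffices to show that, under $\tilde h$, both a successful output and a cut contradict $E$.

If $\hat x\ne0$ and $h(\hat x)\le\|\hat x\|/(20n)$, then $y=U^\top\hat x$ violates $E$.

If the cut occurs, then $\operatorname{tr}\Pi P_T\Pi\le d^2$ shows that some deep query has $\|\Pi v_t\|\le10^3d$. That query also has $\|v_t\|\ge d^{10}/4$ and $\|Av_t\|\le2d^{-10}\|v_t\|$. So $y=v_t-\Pi v_t$ lies in $\mathcal Y$ and satisfies $\|Ay\|=O(d^{-9})\|y\|$, which again violates $E$.

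The success probability is therefore at most $0.06+0.01+o(1)$. ∎

### 3.2 Proof of Theorem 2

Take $n=\lceil d^{\kappa/p}\rceil$ and $A\sim\mathbb G_0$. Write $h(x)^2=x^\top H_0x$. The law of $H_0$ is rotation invariant, and its kernel $\mathcal K$ is a uniformly random plane.

Let $Gx=\gamma\sqrt d\,(x_1,x_2)$, for a number $\gamma>0$ chosen below. There is an absolute constant $C_3\ge1$ such that the following hold with probability at least $0.9$:

- $\|A\|\le3$, and $\sum_{j\ge2}\big[(n\sigma_j)^{-1}+(n\sigma_j)^{-2}\big]\le C_3\log d$.
- $\gamma\|z\|/C_3\le\|Gz\|\le C_3\gamma\|z\|$ for all $z\in\mathcal K$.
- $\|Gz\|\le C_3\gamma n\,h(z)$ for all $z\perp\mathcal K$.

The first statement uses Lemma 6(c). The second holds because $G|_{\mathcal K}/\gamma$ converges in law to a $2\times2$ standard Gaussian matrix. For the third, with $H_0^+$ the pseudoinverse,
$$\mathbb E\|G(H_0^+)^{1/2}\|_F^2=2\gamma^2\,\mathbb E\operatorname{tr}H_0^+\le2\gamma^2(d+n^2)\le4\gamma^2n^2.$$

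Set $\gamma=1/(40C_3n)$, and on this event consider
$$f_0(x)=h(x)+\|Gx-(1,0)\|.$$
This function is $4$-Lipschitz and vanishes at a single point $x^\circ\in\mathcal K$, with $\|x^\circ\|\le C_4n$.

If $f_0(x)\le1/2$, the component $x_{\mathcal K}$ of $x$ in $\mathcal K$ satisfies $\|Gx_{\mathcal K}\|\ge1/4$. Hence $\|x\|\ge10n$ and $h(x)\le\|x\|/(20n)$. So any such $x$ solves the problem of Proposition 3.

For $z=x-x^\circ$ we have $f_0(x)=h(z)+\|Gz\|$, and so $\|z_{\mathcal K}\|\le Cnf_0(x)$. Thus $z\in Cf_0(x)\mathcal E_0$, where the ellipsoid $\mathcal E_0$ has semi-axes $b_i$ equal to $1$ ($d-2n$ times), $1/\sigma_j$ (twice each) and $n$ (twice). Since $1<p/\kappa\le2$,
$$\sum_i(b_i/n)^{p/\kappa}\le C\log d.\tag{4}$$

For a length $r>0$, put $\beta=2\epsilon/r$ and
$$f(x)=\beta rf_0(x/r)+\tfrac12(\|x\|-C_4nr)_+.$$
Its minimum is $0$, attained at $rx^\circ$. If $f(x)\le\epsilon'\le1$, then $x-rx^\circ$ lies both in $(Cr\epsilon'/\epsilon)\mathcal E_0$ and in the ball of radius $2C_4nr+2\epsilon'$. It therefore lies in the coaxial ellipsoid with semi-axes
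$$C\min\Big\{\frac{r\epsilon'b_i}{\epsilon},\ nr+\epsilon'\Big\}\le C\epsilon'^{1/\kappa}\Big[nr\epsilon^{-1/\kappa}(b_i/n)^{1/\kappa}+1\Big].$$
By (4), $f$ satisfies the TNC with a matrix $\Sigma$ whose eigenvalues have $\ell_p$ norm at most $C(nr\epsilon^{-1/\kappa}\log d+d^{1/p})$.

Choose $r=cs\epsilon^{1/\kappa}/(n\log d)$. The hypotheses make this norm at most $s$, and they give $\beta\le1/8$ and $\|rx^\circ\|\le1$. Hence $f\in\mathcal F^\kappa_p(s)$.

Every term of $f$ other than $h$ is known, so its oracle can be simulated by that of Proposition 3. A method that succeeds on the class solves that problem with probability at least $0.6$. It must therefore use
$$T\ge\frac{c\,dn}{\beta^2\log^5d}\ge\frac{c\,d}{n\log^7d}\,s^2\epsilon^{2/\kappa-2}$$
queries. ∎

## 4. Upper bounds using nested steps

**Theorem 4.** Fix an integer $J\ge2$. Given $s$, $\epsilon$ and $\alpha\in(0,1/2)$, Algorithm 1 has the following guarantee for every $f\in\mathcal G_1(s,\epsilon)$. With probability at least $1-\alpha\lceil\log_2(1/\epsilon)\rceil$, it returns a point of $K_f(\epsilon)$ after $\tilde O(d^{3/(J-1)}s^2/\epsilon^2)$ queries.

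Part 1 of Theorem 1 follows by taking $J$ large and stopping the algorithm at this budget.

As in Epoch-GD, each epoch halves a bound $\Delta>\epsilon$ on the error. During an epoch we replace $f(x)$ by $f(\Delta x)/\Delta$, which changes neither the Lipschitz constant nor the noise. Put $\omega=s/\epsilon$. We have $\omega\ge d$, because $K_f(\epsilon)$ contains a ball of radius $\epsilon$. By convexity there is a centered ellipsoid $\mathcal E$, with semi-axes summing to at most $\omega$, such that after rescaling
$$f(x),f(x')\le f^*+H\ \text{ and }\ H\ge1\quad\Longrightarrow\quad x-x'\in2H\mathcal E.\tag{5}$$

The routine $\mathrm{Step}_j(u,M,c)$ imitates a proximal step from $u$ on $f+\langle c,\cdot\rangle$, with matrix step size $M$. It moves at full speed in a small subspace and slowly elsewhere. Moving slowly leaves a residual $D$, which later runs cancel. This use of feedback resembles $\Sigma\Delta$ quantization (Daubechies & DeVore, 2003). If the iterate drifts in a slow direction, the routine stores that direction and finishes by a more expensive method that needs no geometric information.

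With $C_J$ large enough in terms of $J$, the parameters are
$$R=\Big\lceil\frac{\log_2d}{J-1}\Big\rceil,\quad\rho=2^R,\quad\ell=\lceil C_J\log(\omega/\alpha)\rceil,\quad\Lambda=\ell^{4J+6},\quad k=\rho\Lambda,$$
$$t_1=\frac{\omega^2}{d^2},\qquad\tau_1=\frac{\Lambda\rho\,\omega^2}{d},\qquad q_1=\lceil\Lambda\tau_1\rceil,$$
$$t_{j+1}=k\rho\,t_j,\qquad\tau_{j+1}=\frac{k\tau_j}2,\qquad q_{j+1}=kq_j\qquad(j\ge1).$$

---

**Algorithm 1.** Start at $u=0$ with $\Delta=1$. While $\Delta>\epsilon$: rescale as above, set the subspaces $U_1,\dots,U_{J-1}$ to $\{0\}$, set $u\leftarrow\mathrm{Step}_J(u,16\omega^2I,0)$, undo the scaling, and halve $\Delta$.

**$\mathrm{Step}_0(u,M,c)$.** Query $u$ to get $Y$. Return $u-M(Y+c)$.

**$\mathrm{Step}_1(u,M,c)$.** Repeat $u\leftarrow\mathrm{Step}_0(u,M/q_1,c)$ a total of $q_1$ times. Return $u$.

**$\mathrm{Step}_{j+1}(u,M,c)$, for $j\ge1$.**

1. Let $V$ be spanned by $U_j$ and the eigenvectors of $M$ with eigenvalue above $t_{j+1}$. Let $\Pi$ project onto $V^\perp$. Set $D=0$, $\lambda=1$ and $k'=k$.
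2. For $r=1,\dots,R$:
   - Set $\mu=2^{-r}/k$, $N=(M^{-1}/\mu+\Pi/t_j)^{-1}$, $e=2^rD$ and $y=u$.
   - Repeat $u\leftarrow\mathrm{Step}_j(u,N,c+e)$ up to $k$ times. Stop and raise an *alarm* as soon as $\|\Pi(u-y)\|^2>t_j$. Let $i$ be the number of steps taken.
   - Set $D\leftarrow D-i\mu e+(\mu/t_j)\Pi(y-u)$ and $\lambda\leftarrow\lambda-i\mu$.
   - If there was an alarm, add $u-y$ to $U_j$, set $k'=k\rho$, and leave the loop.
3. Set $\mu=\lambda/k'$, $N=\mu M$ and $e=D/\lambda$. Repeat $u\leftarrow\mathrm{Step}_j(u,N,c+e)$ a total of $k'$ times. Return $u$.

---

### 4.1 Proof of Theorem 4

We analyze one epoch, which starts with $f(u)\le f^*+1$. Put
$$\tau_0=2/\Lambda,\quad q_0=1,\quad\delta_j=\ell^{2(j-J)-1},\quad H_j=J+1-j,\quad H=H_0,\quad m_j=\frac{2H\omega}{\sqrt{t_j}}.$$
For large $C_J$ we have $100H(R+1)\le\ell$ and $2+2\log\max(q_1,k\rho)\le\ell$. The definitions also give
$$\tau_j/q_j\le2/\Lambda,\qquad t_j\le\tau_j,\qquad m_jt_{j+1}\le\tau_{j+1},\qquad t_J\ge16\omega^2.\tag{6}$$

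A positive definite $M$ is *$0$-admissible* if $\operatorname{tr}M\le\tau_0$. For $j\ge1$ it is *$j$-admissible* if its eigenvalues above $t_j$ sum to at most $\tau_j$. In both cases $\|M\|\le\tau_j$.

A call $\mathrm{Step}_j(u,M,c)$ is *proper* if:

- $M$ is $j$-admissible;
- $f(u)\le f^*+H_j$ and $\|c\|_M^2\le\delta_j$;
- every vector stored so far lies in $2H\mathcal E$.

Each vector added to $U_j$ is at distance more than $\sqrt{t_j}$ from the span of the earlier ones. By Lemma 7, the last condition therefore implies $\dim U_j\le m_j$ for every $j$.

A *run* is a sequence of consecutive calls made by one "repeat" instruction. Give each call in a run the weight $\mu$, or $1/q_1$ inside $\mathrm{Step}_1$. Multiplying weights down the recursion gives the queries $x_t$ of a call of order $j$ predictable weights $w_t\le1/q_j$ that sum to one. The noise of that call is
$$Z(v)=\sum_tw_t\langle\xi_t,v-x_t\rangle.$$

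We say that a call is *accurate* if its queries lie within $\ell\sqrt{\tau_j}$ of $u$, the vectors it stores lie in $2H\mathcal E$, and its output $x$ satisfies, for all $v$,
$$f(x)-f(v)+\langle c,x-v\rangle\le\tfrac12\|u-v\|^2_{M^{-1}}-\tfrac12\|x-v\|^2_{M^{-1}}+\delta_j+Z(v).\tag{7}$$

**The good event.** Consider $n$ consecutive calls in one run, starting from a point $v$. The sum of their noises at $v$ is a martingale with conditionally Gaussian increments. With probability at least $1-e^{-\ell}$,
$$\text{predictable variance}\le\frac{n^2\delta_0^2}{2\ell}\quad\Longrightarrow\quad\text{sum}\le n\delta_0.\tag{8}$$
We require (8) for all such windows, and for $Z(x^*)$ in the top call with $n=1$. We also require $\|\xi_t\|_M^2\le\ell\operatorname{tr}M$ in every call of order $0$, which fails with probability at most $2e^{-\ell/4}$.

A window is determined by its order, its first query and $n$. No epoch can make more than $q_1(3k\rho)^J$ queries. A union bound thus shows that all these requirements hold with probability at least $1-\alpha$. We work on this event and show by induction on $j$ that proper calls are accurate.

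**Lemma 3.** Proper calls of order $0$ are accurate.

*Proof.* Write $Y=g+\xi$. Convexity and the Lipschitz bound give $f(x)-f(v)\le\langle g,x-v\rangle+2\|x-u\|$. The update gives
$$\langle Y+c,x-v\rangle=\tfrac12\|u-v\|_{M^{-1}}^2-\tfrac12\|x-v\|^2_{M^{-1}}-\tfrac12\|x-u\|^2_{M^{-1}}.$$
So (7) holds with error
$$2\|x-u\|+\langle\xi,u-x\rangle-\tfrac12\|x-u\|_{M^{-1}}^2\le\tfrac12(2+\sqrt\ell)^2\tau_0\le\delta_0.\qquad∎$$

**Lemma 4.** Assume that proper calls of order $j$ are accurate. Consider a run $u_i=\mathrm{Step}_j(u_{i-1},N,c)$ of at most $K$ steps, where $4\ell^2\le K\le\max(q_1,k\rho)$. Suppose that $N$ is $j$-admissible, that the vectors stored so far lie in $2H\mathcal E$, and that
$$KN\preceq M,\qquad\|c\|_M^2\le4\delta_{j+1},\qquad f(u_0)\le f^*+H_j-3\delta_{j+1}.$$
Then all its calls are proper. Moreover, with $\psi=f+\langle c,\cdot\rangle$ and $Z_l$ the noise of step $l$, the following hold for all $a<i$ and all $v$:
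$$\|u_i-u_a\|_{N^{-1}}^2\le4H(i-a),\tag{9}$$
$$i[\psi(u_i)-\psi(v)]\le\tfrac12\|u_0-v\|_{N^{-1}}^2-\tfrac12\|u_i-v\|^2_{N^{-1}}+i\ell\delta_j+\sum_{l\le i}Z_l(v),\tag{10}$$
$$\psi(u_i)+\tfrac12\|u_i-u_0\|^2_{M^{-1}}\le\psi(u_0)+\ell\delta_j,\qquad f(u_i)\le f(u_0)+3\delta_{j+1}.\tag{11}$$

*Proof.* We use induction on $i$. Step $i$ is proper, by (11) at $i-1$ and because $\|c\|_N^2\le4\delta_{j+1}/K\le\delta_j$. Hence it is accurate.

Let $n=i-a$. By (9) at earlier indices, the queries of steps $a+1,\dots,i$ lie within $2\ell\sqrt{n\tau_j}$ of $u_a$. Their total noise at $u_a$ thus has predictable variance at most
$$4\ell^2n^2\tau_j/q_j\le n^2\delta_0^2/(2\ell).$$
Summing (7) at $v=u_a$ and using (8) gives
$$\sum_{l=a+1}^i[\psi(u_l)-\psi(u_a)]+\tfrac12\|u_i-u_a\|_{N^{-1}}^2\le2n\delta_j.\tag{12}$$

Let $X=\max_{a<l\le i}\|u_l-u_a\|_{N^{-1}}$. Each term of the sum is at least $-H-\|c\|_NX$, and $\|c\|_N\le1/(4\sqrt n)$. Applying (12) with the index that attains $X$ as its endpoint gives
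$$X^2/2\le n(H+1)+X\sqrt n/4.$$
Since $H\ge3$, this proves (9).

Next we use the suffix averaging argument of Shamir & Zhang (2013). Let $\bar\psi_a$ be the average of $\psi(u_a),\dots,\psi(u_i)$. By (12), $\psi(u_a)\ge\bar\psi_{a+1}-2\delta_j$, and so
$$\bar\psi_{a+1}\le\bar\psi_a+\frac{2\delta_j}{i-a+1}.$$
Therefore $\psi(u_i)\le\bar\psi_1+2\delta_j\log i$. Combining this with the sum of (7) over all steps gives (10). Combining it with (12) at $a=0$, and using $iN\preceq M$, gives the first part of (11). The second part follows, since $\|c\|_M^2/2+\ell\delta_j\le3\delta_{j+1}$. ∎

**Lemma 5.** If proper calls of order $j$ are accurate, then so are proper calls of order $j+1$.

*Proof.* For $j=0$ we have $\operatorname{tr}(M/q_1)\le(\tau_1+dt_1)/q_1\le\tau_0$. The claim then follows from (9) and (10). Now let $j\ge1$.

*Admissibility.* By (6), $\dim V\le m_j+\tau_{j+1}/t_{j+1}\le2\tau_{j+1}/t_{j+1}$. In line 2 we have $N^{-1}\succeq\Pi/t_j$, so at most $\dim V$ eigenvalues of $N$ exceed $t_j$. Since $N\preceq M/(2k)$, their sum is at most
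$$\frac{\tau_{j+1}+t_{j+1}\dim V}{2k}\le\tau_j.$$
In line 3 we have $\mu\le1/(k\rho)$: either there was an alarm and $k'=k\rho$, or there was none and $\lambda=1/\rho$. So $N$ is $j$-admissible there too.

*The residual is small.* Number the runs $r=1,\dots,r^*$, the last being line 3, so that $r^*\le R+1$. Run $r$ goes from $y_{r-1}$ to $y_r$ in $i_r$ steps of weight $\mu_r$, with extra linear term $e_r$. Put
$$B=\frac{1+2\sqrt H}{k\sqrt{t_j}}.$$
We show by induction on $r$ that $\|e_r\|\le3B$ and that Lemma 4 applies to run $r$. Initially $e_1=0$.

Suppose $\|e_r\|\le3B$. Since $e_r\in V^\perp$,
$$\|e_r\|_M^2\le9B^2t_{j+1}\le CH/\Lambda\le\delta_0.\tag{13}$$
Hence $\|c+e_r\|_M^2\le4\delta_{j+1}$. By (11), each earlier run raised $f$ by at most $3\delta_{j+1}$, and $3(R+1)\delta_{j+1}\le1$. So Lemma 4 applies.

By (9), one step in line 2 changes $\Pi u$ by at most $2\sqrt{Ht_j}$. The alarm rule therefore ensures that
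$$\|\Pi(y_r-y_{r-1})\|\le(1+2\sqrt H)\sqrt{t_j}.\tag{14}$$
A full run removes the old residual and leaves $\|D\|\le2^{-r}B$. A run ended by an alarm leaves $\|D\|\le3\cdot2^{-r}B$ and $\lambda\ge2^{-r}$. In both cases $\|e_{r+1}\|\le3B$.

A stored vector is the difference of two points with $f\le f^*+H$, so it lies in $2H\mathcal E$ by (5). By (9), all queries lie within
$$2(R+1)\sqrt{H\tau_{j+1}}+\ell\sqrt{\tau_j}\le\ell\sqrt{\tau_{j+1}}$$
of $y_0$.

*The inequality.* Let $\phi=f+\langle c,\cdot\rangle$. Let $D_r$ be the residual after run $r$, with $D_0=D_{r^*}=0$. Multiply (10) for run $r$ by $\mu_r$. We have $\mu_rN^{-1}=M^{-1}+(\mu_r/t_j)\Pi$ in line 2, and $\mu_rN^{-1}=M^{-1}$ in line 3. With (14), this gives
$$\begin{aligned}i_r\mu_r[\phi(y_r)-\phi(v)]\le{}&\tfrac12\|y_{r-1}-v\|^2_{M^{-1}}-\tfrac12\|y_r-v\|_{M^{-1}}^2+\langle D_r-D_{r-1},y_r-v\rangle\\&+CH\mu_r+i_r\mu_r\ell\delta_j+\mu_r\sum_lZ_l(v).\end{aligned}$$

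Now sum over $r$. The weights $i_r\mu_r$ add to one, the squared norms telescope, and the noises add to $Z(v)$. Summation by parts removes $v$ from the residual terms:
$$\sum_r\langle D_r-D_{r-1},y_r-v\rangle=\sum_{r<r^*}\langle D_r,y_r-y_{r+1}\rangle\le\frac{CRH}{\sqrt\Lambda}.$$
Here we used $\|D_r\|_M\le\|e_{r+1}\|_M$, the bound (13), and $\|y_r-y_{r+1}\|_{M^{-1}}^2\le4H$ from (9).

Finally, (11) and (13) give $\phi(y_r)\le\phi(y_{r-1})+2\ell\delta_j$. Replacing every $\phi(y_r)$ by $\phi(y_{r^*})$ therefore costs at most $2R\ell\delta_j$. The total error is at most
$$(2R+1)\ell\delta_j+\frac{CH}{k}+\frac{CRH}{\sqrt\Lambda}\le\ell^2\delta_j=\delta_{j+1},$$
which proves (7). ∎

**Error.** The top call is proper by (6), so it is accurate. By (5), $\|u-x^*\|\le2\omega$. The predictable variance of $Z(x^*)$ is thus at most $4\ell^2\tau_J/q_J$, and (8) applies. Inequality (7) at $v=x^*$ gives
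$$f(x)-f^*\le\tfrac18+\delta_J+\delta_0\le\tfrac12.$$

**Queries.** Let $\nu_j$ be the number of calls of order $j$ in the epoch. Calls of order $j+1$ raise at most $m_j$ alarms in total, so
$$\nu_J=1,\qquad\nu_j\le(R+1)k\,\nu_{j+1}+k\rho\,m_j\quad(1\le j<J).$$
We have $k=\tilde O(\rho)$, $m_j\le2Hd/\rho^{j-1}$ and $\rho^{J-1}\le2^Jd$. Hence $\nu_1=\tilde O(\rho^2d)$, and the epoch makes $q_1\nu_1=\tilde O(\rho^3\omega^2)$ queries. There are $\lceil\log_2(1/\epsilon)\rceil$ epochs and $\rho\le2d^{1/(J-1)}$, so Theorem 4 follows. ∎

## 5. Discussion and future work

Ramdas and Singh matched the exponent of $d$-dimensional optimization with that of one-dimensional active learning. Theorem 1 says when the match extends to the dependence on $d$. Square-summable axes are enough for a method that knows them. A method that does not know them needs summable axes.

The two proofs suggest the same explanation. Suppose there are $m$ axes of length $a$. It takes about $ma^2/\epsilon^2$ queries to see through the noise at that scale, and a method may have to pay this once for each of the $m$ directions. The resulting cost $(ma/\epsilon)^2$ is controlled by the $\ell_1$ norm and not by the $\ell_2$ norm.

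Several questions remain open.

- **Above the threshold.** For $1<p\le2$ the exponent of $d$ is not determined. It lies between $1-1/p$ and $2-2/p$, the latter coming from $\|a\|_1\le d^{1-1/p}\|a\|_p$.
- **Growth at all levels.** The threshold is exact for the sublevel classes and for $\mathcal F^1_p$. When $\kappa>1$, the steeper growth far from the minimizer carries extra information. Our results place the threshold for $\mathcal F^\kappa_p$ in $[1,\kappa]$ when $\kappa<2$, and give no lower bound when $\kappa\ge2$.
- **The algorithm.** It takes $s$ as input, queries outside any prescribed domain, and has large logarithmic factors. We do not know whether the factor $d^\eta$ can be removed.

## Appendix

### Section 3

We use the following standard facts (Edelman, 1988; Tulino & Verdú, 2004). Consider an $(m+b)\times m$ matrix with independent complex Gaussian entries of variance $1/n$. Its squared singular values $z_j$ have joint density proportional to
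$$\prod_jz_j^be^{-nz_j}\prod_{i<j}(z_i-z_j)^2,$$
and $\mathbb E\sum_jz_j^{-1}=nm/b$ when $b\ge1$. Under $\mathbb G$, the variable $n^2\sigma_{\min}^2$ is standard exponential. Under both $\mathbb G$ and $\mathbb G_0$, each moment of $\|A\|$ is bounded uniformly in $n$, and $\|A\|\le3$ with probability $1-o(1)$.

**Lemma 6.**

(a) On square complex matrices, the field $\Gamma\mapsto\Gamma(\Gamma^*\Gamma+\theta^2I)^{-1}$ has real divergence $2\theta^2S_\theta(\Gamma)^2$.

(b) As $\theta\to0$, the measure $n^{-2}\theta^2S_\theta(A)^2\,\mathbb G(dA)$ converges weakly to $\mathbb G_0$.

(c) Under $\mathbb G$, $\mathbb E[(1+\|A\|)\sum_j\sigma_j^{-1}]\le Cn\log n$. Under $\mathbb G_0$, $\mathbb E\sum_{j\ge2}\sigma_j^{-1}\le Cn\log n$ and $\mathbb E\sum_{j\ge2}\sigma_j^{-2}\le n^2/2$.

*Proof.* (a) Let $\Gamma$ have size $m$, and put $F=(\Gamma^*\Gamma+\theta^2I)^{-1}$. The complex-linear part of the derivative is $X\mapsto XF-\Gamma F\Gamma^*XF$. Its complex trace is
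$$m\operatorname{tr}F-(m-\theta^2\operatorname{tr}F)\operatorname{tr}F=\theta^2S_\theta(\Gamma)^2.$$
The real trace is twice this, and the antilinear part has real trace zero.

(b) Gaussian integration by parts and (a) give
$$\mathbb E\,\theta^2S_\theta(A)^2=n\,\mathbb E\sum_j\frac{\sigma_j^2}{\sigma_j^2+\theta^2},\tag{15}$$
which increases to $n^2$. So the total mass tends to one.

Expand the square in $S_\theta^2$. For fixed $n$, the off-diagonal terms have mass $O(\theta^2\log^2(1/\theta))$. Each diagonal term $\theta^2(z_j+\theta^2)^{-2}dz_j$ is an approximate identity at $z_j=0$. Setting one variable to zero in the density with $(m,b)=(n,0)$ leaves the density with $(m,b)=(n-1,2)$. The singular vectors are unaffected, so the limit is $\mathbb G_0$.

(c) Write $\sum_j\sigma_j^{-1}=\frac2\pi\int_0^\infty S_\theta\,d\theta$ and split the integral into three ranges.

- The range $\theta\ge1$ contributes at most $n$.
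- By (15), $S_\theta$ has $L^2$ norm at most $n/\theta$. So the range $[n^{-3},1]$ contributes $O(n\log n)$ in $L^2$.
- Since $S_\theta\le n\sigma_{\min}^{-3/2}\theta^{-1/2}$, the range $\theta\le n^{-3}$ contributes at most $2n^{-1/2}\sigma_{\min}^{-3/2}$. This has $L^{5/4}$ norm $O(n)$.

Hölder's inequality gives the first claim. The singular values of an $(n+1)\times(n-1)$ matrix dominate those of its top square block, which gives the second. The third is the inverse moment formula with $b=2$. ∎

### Section 4

The following volume argument is familiar from the analysis of greedy reduced bases (Binev et al., 2011).

**Lemma 7.** Let $z_1,\dots,z_m$ lie in a centered ellipsoid with semi-axes $a_1\ge\dots\ge a_d$. Suppose each $z_i$ is at distance at least $\theta$ from the span of its predecessors. Then $m\le\|a\|_1/\theta$.

*Proof.* The parallelepiped spanned by the $z_i$ has $m$-dimensional volume at least $\theta^m$. It is the image of a parallelepiped with edges of length at most one, under a linear map with singular values $a_i$. Its volume is therefore at most $a_1\cdots a_m\le(\|a\|_1/m)^m$. ∎
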